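# THE WORST-CASE RATE OF PROPER ORTHOGONAL DECOMPOSITION FOR LERAY–HOPF SOLUTIONS IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priori rates are proved for the proper orthogonal decomposition (POD) of Leray–Hopf solutions of the three-dimensional Navier–Stokes equations in a bounded domain, with no-slip boundary conditions, initial values of finite energy, and forces in $L^1(0,T;L^2)$. Neither regularity nor uniqueness is assumed. The sum of the $L^2$ POD eigenvalues beyond the $\ell$th is at most $C\ell^{-2}$, where $C$ is independent of the domain and polynomial in $T$, the inverse viscosity, and the norms of the data. For this class of data the exponent is optimal, whereas no basis chosen independently of the solution does better than $\ell^{-2/3}$. The optimal rate is also attained by time-continuous Galerkin POD models on adaptively chosen subintervals, each started from a snapshot. With a single basis and no restart, the Galerkin POD method can fail to converge.

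**Key words.** proper orthogonal decomposition, Navier–Stokes equations, weak solutions, adaptive approximation, error estimates

**AMS subject classifications.** 35Q30, 41A25, 65M15, 65M60

## 1. Introduction.

Proper orthogonal decomposition (POD) extracts from the snapshots of a flow the $\ell$-dimensional space that fits them best in the mean. Projecting the equations of motion onto this space gives the Galerkin POD model. In fluid dynamics the method was developed as a tool for three-dimensional turbulence; see [15].

Its error analysis goes back to Kunisch and Volkwein [20, 21]. For a class of equations containing the two-dimensional Navier–Stokes system, they bounded the Galerkin error in terms of the sum $\sum_{i>\ell}\lambda_i$ of the neglected POD eigenvalues. Such bounds have since been sharpened [6, 13, 19, 27] and extended to sufficiently smooth three-dimensional flows; see [12] and the survey [4]. They leave open how fast the sum decreases. Rates do follow from Sobolev regularity of the solution [14], but in three dimensions this regularity is not available. Weak solutions need not even be unique [2, 3]. Recent preprints, which are not used here, report nonuniqueness without forcing [17, 18] and blow-up with smooth forcing; see [22] and the references therein.

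In this paper we ask what POD achieves for an arbitrary Leray–Hopf solution, that is, a weak solution satisfying the energy inequality from the initial time and from almost every later time. We obtain three results.

First, let $\Omega\subset\mathbb R^3$ be any bounded open set with no-slip conditions, $\nu$ the viscosity, and $M=\|y_0\|_{L^2}+\|f\|_{L^1(0,T;L^2)}$ the size of the data. The $L^2$ POD eigenvalues of every Leray–Hopf solution satisfy

$$\sum_{i>\ell}\lambda_i\le C\,\frac{TM^2+\nu^{-5}M^6}{\ell^2}\qquad\text{for all }\ell\ge1 \tag{1.1}$$

with an absolute constant $C$. Moreover, $\ell$ suitably placed snapshots already span a space of this accuracy (Theorem 3.5). The exponent cannot be improved, even among smooth solutions, so singularities cost nothing in the worst-case rate. For spaces chosen independently of the solution, the exponent is at most $2/3$ (Proposition 3.7). In this sense POD triples the order of approximation.

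Second, the Galerkin POD model need not converge to the solution from which its snapshots were taken (Theorem 4.1). This is a short consequence of the nonuniqueness theorem of Albritton, Brué, and Colombo [3].

Third, convergence is restored for every Leray–Hopf solution if the method is applied on the subintervals of an adaptive partition, each local model being started from a snapshot. The squared $L^2$ error then obeys the bound in (1.1), where $\ell$ counts all modes and subintervals together (Theorem 4.3).

To our knowledge, no such rates were known for weak solutions. The closest earlier results concern the structure of their singular set: Leray's bound for the lengths of the intervals of regularity [23], the resulting box-counting estimate for the singular times [25], and the bound in $L^{2/3}(0,T;H^2)$ of Foias, Guillopé, and Temam [9]. These do not measure how much a solution changes across singular times, and for forces in $L^1(0,T;L^2)$ there need not be any interval of regularity. We instead compare the solution with a whole tree of local solutions and count, as in [23], the nodes at which the comparison is poor. The tools are local existence and analyticity in time [10, 11], the weak–strong stability argument [26], and the bisection technique of Birman and Solomyak [5]; see [1] for its use in time discretization. Reduced bases on adaptive time partitions were proposed in [8].

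As in [21], the snapshots come from the solution that is to be approximated. Time is kept continuous, both in the POD and in the reduced models. Optimality refers to the exponent of $\ell$, uniformly over time-dependent forces. It is not claimed for steady forces or for the power of $\nu$.

Section 2 introduces the evolution problem. Section 3 treats the decay of the eigenvalues, and section 4 the Galerkin models. Two appendices contain the technical proofs.

## 2. A general equation for three-dimensional flows.

Let $V\subset H$ be real separable Hilbert spaces, the embedding being dense and compact. We write $a$ for the inner product of $V$ and $A:V\to V'$ for the associated operator. It is positive and self-adjoint in $H$, and $\|\varphi\|_V=\|A^{1/2}\varphi\|_H$. Let $B:V\times V\to V'$ be bilinear, and put $B(\varphi)=B(\varphi,\varphi)$ and $b(\varphi,\psi,\phi)=\langle B(\varphi,\psi),\phi\rangle_{V',V}$. We assume that, for some $c_B>0$ and all $\varphi,\psi,\phi\in V$,

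$$b(\varphi,\psi,\psi)=0,\qquad |b(\varphi,\psi,\phi)|\le c_B\|\varphi\|_V\|\psi\|_V\|\phi\|_H^{1/2}\|\phi\|_V^{1/2}. \tag{2.1}$$

Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

DEFINITION 2.1. *Let $y_0\in H$ and $f\in L^1(0,T;H)$. A Leray–Hopf solution is a weakly continuous function $y:[0,T]\to H$ with $y(0)=y_0$ and $y\in L^2(0,T;V)$ such that*

$$\frac{d}{dt}\langle y,\varphi\rangle_H+a(y,\varphi)+b(y,y,\varphi)=\langle f,\varphi\rangle_H \tag{2.2}$$

*in the sense of distributions for all $\varphi\in V$, and*

$$\frac12\|y(t)\|_H^2+\int_s^t\|y\|_V^2\,d\tau\le\frac12\|y(s)\|_H^2+\int_s^t\langle f,y\rangle_H\,d\tau\quad\text{for all }t\in[s,T] \tag{2.3}$$

*holds for $s=0$ and for almost every $s\in(0,T)$.*

Throughout, $y\ne0$ is such a solution, and

$$D=\int_0^T\|y\|_V^2\,dt,\qquad F=\int_0^T\|f\|_H\,dt,\qquad \Lambda=T(D+F^2)+c_B^4D^3. \tag{2.4}$$

From (2.3) one obtains $\|y(t)\|_H\le\|y_0\|_H+\int_0^t\|f\|_H\,d\tau$, and then

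$$D\le\tfrac12(\|y_0\|_H+F)^2. \tag{2.5}$$

EXAMPLE 2.2. Let $\Omega\subset\mathbb R^3$ be nonempty, open, and bounded. Let $H$ and $V$ be the closures of the divergence-free test fields in $L^2(\Omega)^3$ and $H_0^1(\Omega)^3$, and set

$$a(\varphi,\psi)=\nu\int_\Omega\nabla\varphi:\nabla\psi\,dx,\qquad b(\varphi,\psi,\phi)=\int_\Omega(\varphi\cdot\nabla)\psi\cdot\phi\,dx.$$

Then (2.2) is the Navier–Stokes system with no-slip conditions, and Leray–Hopf solutions exist for all data [16], [28, Chap. V]. Since $|b(\varphi,\psi,\phi)|\le\|\varphi\|_{L^6}\|\nabla\psi\|_{L^2}\|\phi\|_{L^3}$, the Sobolev inequality on $\mathbb R^3$ gives (2.1) with $c_B=C\nu^{-5/4}$.

We need two classical facts in a form with absolute constants. Both are proved in Appendix A. The first applies to $y$ as well as to Galerkin solutions.

LEMMA 2.3. *Let $W$ be a closed subspace of $V$ and $J=[s,s']\subset[0,T]$. Suppose that $u\in L^2(J;W)$ is weakly continuous in $H$, satisfies* (2.2) *for all $\varphi\in W$, and satisfies* (2.3) *for this $s$ and all $t\in J$. Let $q\in L^\infty(J;W)$ with $q_t\in L^2(J;V')$, and suppose that $r=q_t+Aq+B(q)-f$ obeys*

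$$|\langle r(t),\varphi\rangle_{V',V}|\le r_0(t)\|\varphi\|_H+r_1(t)\|\varphi\|_V\quad\text{for all }\varphi\in V.$$

*Then*

$$\sup_J\|u-q\|_H+\|u-q\|_{L^2(J;V)}\le Ce^{Cc_B^4\int_J\|q\|_V^4dt}\Big(\|u(s)-q(s)\|_H+\|r_0\|_{L^1(J)}+\|r_1\|_{L^2(J)}\Big).$$

For the second fact we complexify $V$ and $H$ without changing the notation, and we put $\Sigma_\rho=\{z\in\mathbb C:0<|z|<\rho,\ |\arg z|<\pi/4\}$.

LEMMA 2.4. *There is an absolute constant $\kappa_0\in(0,1]$ with the following properties.*

(a) *Let $u\in V$ and $g\in H$ be real, $\rho>0$, and $K=\|u\|_V+\rho^{1/2}\|g\|_H$. If $c_B\rho^{1/4}K\le\kappa_0$, then the problem $v_t+Av+B(v)=g$, $v(0)=u$, has a real solution on $[0,\rho)$ with $v_t\in L^\infty(0,\rho;V')$. It extends to a holomorphic function $v:\Sigma_\rho\to V$, and*

$$\|v(z)\|_V+\rho^{-1/2}\|v(z)-u\|_H\le CK\quad\text{on }\Sigma_\rho.$$

(b) *Let $\tilde v$ be the solution given by* (a) *for data $\tilde u,\tilde g,\tilde\rho$, and let $0\le\sigma\le\tilde\rho-\rho$. Then $\delta(z)=v(z)-\tilde v(\sigma+z)$ satisfies*

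$$\|\delta(z)\|_H+|z|^{1/2}\|\delta(z)\|_V\le C\big(\|u-\tilde v(\sigma)\|_H+\rho\|g-\tilde g\|_H\big)\quad\text{on }\Sigma_\rho.$$

## 3. The POD method.

In this section we prove (1.1) and show that its exponent is optimal.

### 3.1. The POD basis.

Let $I\subset[0,T]$ be an interval. Let $X$ be $H$, or $V$ with an inner product equivalent to $a$. The operator

$$\mathcal Rz=\int_I\langle z,y(t)\rangle_X\,y(t)\,dt\quad\text{for }z\in X \tag{3.1}$$

is self-adjoint, nonnegative, and of trace class. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be its eigenvalues and $\psi_i$ corresponding orthonormal eigenvectors. If $\lambda_i>0$, then $\psi_i\in V$. The POD space $V^\ell$ is spanned by the $\psi_i$ with $i\le\ell$ and $\lambda_i>0$. We recall its optimality property [15].

PROPOSITION 3.1. *For every $\ell\ge0$,*

$$\sum_{i>\ell}\lambda_i=\int_I\operatorname{dist}_X(y(t),V^\ell)^2\,dt=\min_{\dim W\le\ell}\int_I\operatorname{dist}_X(y(t),W)^2\,dt,$$

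*where $W$ ranges over the subspaces of $X$.*

### 3.2. Decay of $\sum_{i>\ell}\lambda_i$.

A dyadic interval is an interval $I=[kh,(k+1)h]\subset[0,T]$ with $h=2^{-j}T$ and integers $j,k\ge0$. The letters $h$ and $k$ always refer to the interval under consideration. If $j\ge1$, the dyadic interval $\hat I\supset I$ of length $2h$ is the parent of $I$. By $X_I$ we denote the space $V$ with the Hilbert norm

$$\|\varphi\|_I^2=\|\varphi\|_H^2+h\|\varphi\|_V^2.$$

Let $I^*=[(k-2)h,(k+1)h]\cap[0,T]$, let $f_I$ be the mean value of $f$ over $I^*$, and set

$$D_I=\int_{I^*}\|y\|_V^2\,dt,\qquad F_I=\int_{I^*}\|f\|_H\,dt,\qquad O_I=\int_{I^*}\|f-f_I\|_H\,dt\le2F_I,$$

$$\beta_I=h^{1/2}\big(D_I^{1/2}+F_I\big)+c_Bh^{1/4}D_I.$$

Since $I^*\subset\hat I^*$ and $2c_B^2T^{1/2}D^2\le TD+c_B^4D^3$, we have

$$\beta_I\le\beta_{\hat I}\le\beta_{[0,T]}\le C\Lambda^{1/2}. \tag{3.2}$$

The first estimate holds whether or not $I$ contains singular times.

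LEMMA 3.2. *The mean value $\bar y$ of $y$ over a dyadic interval $I$ satisfies $\|y-\bar y\|^2_{L^2(I;X_I)}\le3\beta_I^2$.*

*Proof.* Let $E$ be the spectral projection of $A$ for $[0,1/h]$. If $\phi\in EH$ and $\|\phi\|_H=1$, then $\|\phi\|_V\le h^{-1/2}$. For $s,t\in I$, (2.1) and (2.2) therefore give

$$|\langle y(t)-y(s),\phi\rangle_H|\le D_I^{1/2}+c_Bh^{-1/4}D_I+F_I=h^{-1/2}\beta_I.$$

Moreover, $\|y-Ey\|_H^2\le h\|y\|_V^2$. The mean value is the best constant approximation both in $L^2(I;H)$ and in $L^2(I;V)$. Hence

$$\|y-\bar y\|^2_{L^2(I;X_I)}\le\|y-Ey(s)\|^2_{L^2(I;H)}+hD_I\le\beta_I^2+2hD_I\le3\beta_I^2.\qquad\square$$

Put $\kappa=\kappa_0^2/4$. We call $I$ *good* if

$$k\ge2\quad\text{and}\quad c_B^2(D_I+F_I^2)\le\kappa h^{1/2}, \tag{3.3}$$

and *bad* otherwise. We define

$$\omega_I=h^{1/2}O_I\ \text{ if $I$ is good},\qquad\omega_I=\beta_I\ \text{ if $I$ is bad}. \tag{3.4}$$

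Let $I$ be good. The times $s\in[(k-2)h,(k-1)h]$ with $h\|y(s)\|_V^2\le D_I$ form a set of positive measure. We fix one of them, $s_I$, from which (2.3) holds. For $u=y(s_I)$, $g=f_I$, and $\rho=4h$, the number $K$ in Lemma 2.4 satisfies

$$K\le h^{-1/2}\big(D_I^{1/2}+F_I\big)\le\beta_I/h,\qquad c_B\rho^{1/4}K\le2\kappa^{1/2}=\kappa_0.$$

Let $v_I$ be the resulting solution, translated so that it starts at $s_I$. By (3.3) and Lemma 2.4(a),

$$\beta_I\le c_B^{-1}h^{3/4},\qquad\|v_I(z)\|_V\le Cc_B^{-1}h^{-1/4},\qquad\|v_I(z)-y(s_I)\|_I\le Ch^{-1/2}\beta_I \tag{3.5}$$

for $z\in s_I+\Sigma_{4h}$. We apply Lemma 2.3 to $u=y$ and $q=v_I$ on $J=[s_I,(k+1)h]$. Here $r=f_I-f$, and the exponential factor is bounded because of (3.5). This yields

$$\sup_J\|y-v_I\|_H\le CO_I,\qquad\|y-v_I\|_{L^2(I;X_I)}\le C\omega_I. \tag{3.6}$$

Finally, let $U_I=\{z\in\mathbb C:\operatorname{dist}(z,I)\le h/2\}$. The closed discs of radius $h/5$ centered in $U_I$ lie in $s_I+\Sigma_{4h}$, since $0.7<1/\sqrt2$. Their distance from $s_I$ is at least $0.3h$. We set

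$$\gamma_I=h^{5/2}\sup_{z\in U_I}\|v_I''(z)\|_I\ \text{ if $I$ is good},\qquad\gamma_I=0\ \text{ if $I$ is bad}.$$

LEMMA 3.3. *For every dyadic interval $I\ne[0,T]$ we have $\gamma_I\le C\beta_I$ and*

$$\gamma_I\le2^{-5/2}\gamma_{\hat I}+C\omega_{\hat I}. \tag{3.7}$$

*Proof.* We may assume that $I$ is good. The first claim follows from (3.5) and Cauchy's estimate on the discs just described. If $\hat I$ is bad, it implies (3.7), because $\beta_I\le\beta_{\hat I}=\omega_{\hat I}$.

Let $\hat I=[2k'h,(2k'+2)h]$ be good. Then $k\in\{2k',2k'+1\}$ and $s_{\hat I}\in[(2k'-4)h,(2k'-2)h]$, so that $0\le s_I-s_{\hat I}\le4h$. By (3.6) for $\hat I$ and by $I^*\subset\hat I^*$,

$$\|y(s_I)-v_{\hat I}(s_I)\|_H\le CO_{\hat I},\qquad3h\|f_I-f_{\hat I}\|_H\le O_{\hat I}.$$

Lemma 2.4(b) with $\rho=4h$, $\tilde\rho=8h$, and $\sigma=s_I-s_{\hat I}$ gives $\|v_I-v_{\hat I}\|_I\le CO_{\hat I}$ on the discs. By Cauchy's estimate,

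$$h^{5/2}\sup_{U_I}\|v_I''-v_{\hat I}''\|_I\le Ch^{1/2}O_{\hat I}\le C\omega_{\hat I}.$$

Since $U_I\subset U_{\hat I}$ and $\|\cdot\|_I\le\|\cdot\|_{\hat I}$, we obtain (3.7). $\square$

The next lemma is the central estimate. It counts intervals of all lengths at once.

LEMMA 3.4. *For every $\eta>0$, the number of dyadic intervals with $\omega_I+\gamma_I>\eta$ is at most $C(\Lambda/\eta^2)^{1/3}$.*

*Proof.* Call $I$ heavy if $c_B^2D_I>\kappa h^{1/2}/2$, and put

$$\omega_I^{(1)}=h^{1/2}F_I,\qquad\omega_I^{(2)}=c_Bh^{1/4}D_I\,\mathbf 1_{\{I\text{ heavy}\}},\qquad\omega_I^{(3)}=(hD)^{1/2}\,\mathbf 1_{\{k\le1\}}.$$

We claim that $\omega_I\le C(\omega_I^{(1)}+\omega_I^{(2)}+\omega_I^{(3)})$. If $I$ is good, then $\omega_I\le2\omega_I^{(1)}$. If $I$ is bad and heavy, then $(hD_I)^{1/2}\le C\omega_I^{(2)}$. If $I$ is bad and not heavy, then $c_Bh^{1/4}D_I\le(hD_I)^{1/2}$, and either $k\le1$ or $D_I\le F_I^2$. In each case the claim follows.

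For fixed $h$ there are $T/h$ intervals, and they satisfy $\sum D_I\le3D$ and $\sum F_I\le3F$. Hence the numbers of intervals of length $h$ with $\omega_I^{(1)}>\eta$ and with $\omega_I^{(2)}>\eta$ are at most

$$C\min\Big(\frac Th,\frac{Fh^{1/2}}\eta\Big)\qquad\text{and}\qquad C\min\Big(\frac{c_B^2D}{h^{1/2}},\frac{c_BDh^{1/4}}\eta\Big),$$

respectively. These bounds decrease geometrically on both sides of $h=(T\eta/F)^{2/3}$ and $h=(c_B\eta)^{4/3}$, respectively, and the first vanishes if $F=0$. Their sums over $h=2^{-j}T$ are therefore at most $C(TF^2/\eta^2)^{1/3}$ and $C(c_B^4D^3/\eta^2)^{1/3}$.

The inequality $\omega_I^{(3)}>\eta$ holds for at most two intervals of each length, and only if $2^j<TD/\eta^2$. This accounts for at most $C(TD/\eta^2)^{1/3}$ intervals. Thus

$$\#\{I:\omega_I>\eta\}\le C(\Lambda/\eta^2)^{1/3}\quad\text{for all }\eta>0. \tag{3.8}$$

Let $I_i$ be the $i$th ancestor of $I$. Since $[0,T]$ is bad, iteration of (3.7) gives $\gamma_I\le C\sum_{i\ge1}2^{-5i/2}\omega_{I_i}$. If $\gamma_I>\eta$, it follows that $\omega_{I_i}>c\,4^i\eta$ for some $i$. Each interval is the $i$th ancestor of $2^i$ intervals, so (3.8) yields

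$$\#\{I:\gamma_I>\eta\}\le C\sum_{i\ge1}2^i\,4^{-2i/3}(\Lambda/\eta^2)^{1/3}\le C(\Lambda/\eta^2)^{1/3}.$$

Applying both counts with $\eta/2$ proves the lemma. $\square$

THEOREM 3.5. *Assume* (2.1). *Let $y$ be any Leray–Hopf solution and $\lambda_i$ its POD eigenvalues on $[0,T]$ for $X=H$. For every $\ell\ge1$ there are times $t_1,\dots,t_\ell\in[0,T]$ such that*

$$\sum_{i>\ell}\lambda_i\le\int_0^T\operatorname{dist}_H\big(y(t),\operatorname{span}\{y(t_1),\dots,y(t_\ell)\}\big)^2\,dt\le\frac{C\Lambda}{\ell^2}, \tag{3.9}$$

*where $\Lambda$ is given by* (2.4) *and $C$ is an absolute constant.*

*Proof.* The first inequality follows from Proposition 3.1. Let $n\ge1$ and $\eta^2=\Lambda/n^3$. Starting from $[0,T]$, bisect intervals as long as $\omega_I+\gamma_I>\eta$. By Lemma 3.4 this ends with a partition into at most $C_1n$ intervals, where $C_1$ is absolute.

On each of them there is an affine function $p:I\to H$ with $\|y-p\|_{L^2(I;H)}\le C\eta$. If $I$ is bad, this is Lemma 3.2. If $I$ is good, take the first order Taylor polynomial of $v_I$ at $kh$. Its distance from $v_I$ in $L^2(I;H)$ is at most $\gamma_I$, and (3.6) applies.

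Choose one time in the first third and one in the last third of $I$ at which $\|y-p\|_H\le Ch^{-1/2}\eta$. The affine interpolant of $y$ at these two times differs from $p$ by at most $Ch^{-1/2}\eta$ on $I$. In total we have at most $2C_1n$ snapshots. For their span, the integral in (3.9) is at most $Cn\eta^2=C\Lambda/n^2$.

If $\ell\ge2C_1$, take $n=\lfloor\ell/(2C_1)\rfloor$. For smaller $\ell$ it suffices, by Lemma 3.2 for $I=[0,T]$ and (3.2), to choose $t_1$ with $T\|y(t_1)-\bar y\|_H^2\le3\beta_{[0,T]}^2$. $\square$

*Remark* 3.6. By (2.5) and Example 2.2, estimate (3.9) implies (1.1). For long time intervals the form (3.9) is sharper. If $D/T$ and $F/T$ stay bounded as $T\to\infty$, then $\Lambda=O(T^3)$, and the time average of the squared projection error is $O(T^2/\ell^2)$. A fixed accuracy then requires only a fixed number of modes per unit time.

### 3.3. Lower bounds.

We now show that the exponent in (3.9) is optimal and that it is out of reach for spaces that do not depend on the solution.

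PROPOSITION 3.7. *In Example* 2.2 *there is a constant $c_0>0$, depending on $\Omega$, $\nu$, and $T$, such that the following holds for every $\ell\ge1$.*

(a) *There is a smooth solution with $y_0=0$ and $F\le1$ whose POD eigenvalues for $X=H$ satisfy $\sum_{i>\ell}\lambda_i\ge c_0\ell^{-2}$.*

(b) *For every subspace $W\subset H$ with $\dim W\le\ell$ there is a smooth solution with $y_0=0$, $F\le1$, and $\int_0^T\operatorname{dist}_H(y,W)^2\,dt\ge c_0\ell^{-2/3}$.*

*Proof.* Here constants may depend on $\Omega$, $\nu$, and $T$. Let $n$ be a power of $8$ with $2\ell\le n<16\ell$. Divide a fixed cube in $\Omega$ into $n$ congruent cubes. Place in each a rescaled copy of a fixed nonzero divergence-free test field, normalized in $H$. Combining these fields with the coefficients $\pm n^{-1/2}$ of a Hadamard matrix, we obtain $H$-orthonormal test fields $\phi_1,\dots,\phi_n$ with $|\nabla^j\phi_i|\le Cn^{j/3}$ for $j=0,1,2$.

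If $\alpha$ is smooth and $|\alpha|\le1$, then $y=\alpha(t)\phi_i$ solves (2.2), with equality in (2.3), for the force $f=y_t+Ay+B(y)$. This force satisfies

$$\|f\|_H\le|\alpha'|+Cn^{2/3}|\alpha|.$$

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$, and let $0<\varepsilon\le1$.

For (a), take $y=\varepsilon n^{-1}\sum_{i=1}^n\chi(nt/T-i+1)\phi_i$. The terms have disjoint supports in time. Hence $\|f(t)\|_H\le C\varepsilon$, and $\mathcal R$ has the eigenvalue $\varepsilon^2T\|\chi\|_{L^2}^2n^{-3}$ with multiplicity $n\ge2\ell$.

For (b), note that $\sum_i\operatorname{dist}_H(\phi_i,W)^2\ge n-\ell$. Hence $\operatorname{dist}_H(\phi_i,W)^2\ge1/2$ for some $i$. For $y=\varepsilon\chi(n^{2/3}t/T)\phi_i$ we have $F\le C\varepsilon$, and the integral in (b) is at least $\frac12\varepsilon^2T\|\chi\|_{L^2}^2n^{-2/3}$.

A small $\varepsilon$, independent of $\ell$, gives both claims. $\square$

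## 4. The Galerkin POD method.

Given an interval $I=[s,s']$ and a finite-dimensional space $W\subset V$, the Galerkin solution $Y:I\to W$ is defined by

$$\langle Y(s),\psi\rangle_H=\langle y(s),\psi\rangle_H, \tag{4.1a}$$

$$\langle Y_t,\psi\rangle_H+a(Y,\psi)+b(Y,Y,\psi)=\langle f,\psi\rangle_H \tag{4.1b}$$

for all $\psi\in W$. Testing with $Y$ gives (2.3) with equality. Hence (4.1) has a unique absolutely continuous solution on all of $I$.

### 4.1. Case of a single basis.

The usual Galerkin POD method is (4.1) with $I=[0,T]$ and $W=V^\ell$. Since the basis is computed from $y$, one might hope that it singles out $y$ even if the equation has other solutions. This is not so.

THEOREM 4.1. *In Example* 2.2 *let $\Omega$ be a smooth domain and $\nu=1$, and let $X=H$ or $X=V$. There exist $T>0$, $f\in L^1(0,T;H)$, a Leray–Hopf solution $y$ with $y_0=0$, and a POD basis of $y$ such that the Galerkin solutions in $V^\ell$ do not converge to $y$ in $L^2(0,T;H)$ as $\ell\to\infty$.*

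*Proof.* By [3, Theorem 1.1] there are $T_0>0$ and two distinct Leray–Hopf solutions $u^1,u^2$ on $(0,T_0)$ with initial value zero and the same force in $L^1(0,T_0;H)$. By their construction [3, (1.6), (3.1), (3.2)], they belong to $L^4((\varepsilon,T_0)\times\Omega)$ for every $\varepsilon>0$. They therefore satisfy the energy equality between positive times [24], so Definition 2.1 applies to them.

Choose $T_1<T_0$ such that $u^1(T_1),u^2(T_1)\in V$ and $c_1=\|u^1-u^2\|_{L^2(0,T_1;H)}>0$. Continue the restriction of $u^i$ to $[0,T_1]$ by

$$u^i(t)=(2-t/T_1)\,e^{-(t-T_1)A}u^i(T_1)\quad\text{for }T_1\le t\le2T_1.$$

On this interval $u^i$ is continuous in $V$, and $u^i_t$ and $Au^i$ are square integrable in $H$. As $\Omega$ is smooth, the domain of $A$ embeds in $L^\infty(\Omega)^3$. Thus the continuation solves (2.2), with energy equality, for a force in $L^2(T_1,2T_1;H)$. It ends at $u^i(2T_1)=0$.

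Put $T=4T_1$. Let $y^1$ consist of $u^1$ followed by a translate of $u^2$, and let $y^2$ consist of $u^2$ followed by a translate of $u^1$. Both are Leray–Hopf solutions with forces in $L^1(0,T;H)$. They have the same operator (3.1), so we may fix a common POD basis.

Their initial values agree, and their forces agree on $[0,T_1]$. Hence their Galerkin solutions $Y^1,Y^2$ in $V^\ell$ coincide on $[0,T_1]$, and

$$\|Y^1-y^1\|_{L^2(0,T;H)}+\|Y^2-y^2\|_{L^2(0,T;H)}\ge c_1\quad\text{for every }\ell.$$

At least one of $y^1,y^2$ has the asserted property. $\square$

### 4.2. Case of local bases.

The operator $\mathcal R$ ignores the order of the snapshots, and the proof of Theorem 4.1 shows that this information can be indispensable. We retain it by partitioning $[0,T]$. For a tolerance $\eta>0$ the method is as follows.

1. Starting from $[0,T]$, bisect intervals as long as $\omega_I>\eta$. Call the resulting partition $\mathcal P$.
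2. On each $I\in\mathcal P$ compute the POD of $y$ for $X=X_I$. Let $\ell_I$ be the number of eigenvalues exceeding $3\eta^2$, and let $W_I$ be the span of the corresponding eigenvectors.
3. On each $I\in\mathcal P$ define $Y$ by (4.1) with $W=W_I$.

The first step terminates by Lemma 3.4. According to (3.3) and (3.4), it uses only the force and the dissipation of the snapshots. The functions $v_I$ are never computed.

The local error is estimated in the next lemma, which is proved in Appendix B.

LEMMA 4.2. *Let $I\in\mathcal P$ and $m_I=\lceil\log_2(2+\gamma_I/\eta)\rceil$. Then*

$$\ell_I\le Cm_I\qquad\text{and}\qquad\|Y-y\|_{L^2(I;H)}\le Cm_I^4\,\eta.$$

THEOREM 4.3. *Assume* (2.1), *and let $y$ be any Leray–Hopf solution. For $n\ge1$ apply steps* 1–3 *with $\eta^2=\Lambda/n^3$. Then*

$$\sum_{I\in\mathcal P}(1+\ell_I)\le Cn\qquad\text{and}\qquad\int_0^T\|Y-y\|_H^2\,dt\le\frac{C\Lambda}{n^2} \tag{4.2}$$

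*with an absolute constant $C$.*

*Proof.* By Lemma 3.4, $\mathcal P$ has at most $Cn$ elements. If $m_I=m\ge3$, then $\gamma_I>2^{m-2}\eta$. By the same lemma, this happens for at most $Cn2^{-2m/3}$ intervals. Consequently,

$$\sum_{I\in\mathcal P}m_I^8\le Cn+Cn\sum_{m\ge3}m^82^{-2m/3}\le Cn.$$

Both claims now follow from Lemma 4.2, since $n\eta^2=\Lambda/n^2$. $\square$

*Remark* 4.4. No exponential factor occurs in (4.2). The rate is optimal by Propositions 3.1 and 3.7(a), because $Y$ takes its values in a space of dimension at most $\sum\ell_I$.

If the force is steady and the flow is regular, the same method converges much faster.

COROLLARY 4.5. *Suppose in addition that $f$ is independent of time and that $y\in L^4(0,T;V)$. Let $n\ge2$ and $\ell=\sum_{I\in\mathcal P}(1+\ell_I)$. Then there is $c_y>0$, depending on $y$ and the data but not on $n$, such that*

$$\int_0^T\|Y-y\|_H^2\,dt\le C\Lambda\,e^{-c_y\sqrt\ell}.$$

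*Proof.* As $h\to0$ we have $F_I=O(h)$ and $D_I\le(3h)^{1/2}\|y\|^2_{L^4(I^*;V)}=o(h^{1/2})$, uniformly in $k$. Hence only finitely many intervals with $k\ge2$ are bad. Good intervals have $\omega_I=0$, and the intervals with $k\le1$ have $\omega_I=O(h^{1/4})$. Thus $\mathcal P$ has $O(\log n)$ elements.

By Lemma 3.3 and (3.2), $m_I=O(\log n)$. Lemma 4.2 gives $\ell=O(\log^2n)$, and the claim follows from (4.2). $\square$

## Appendix A. Proofs of Lemmas 2.3 and 2.4.

### A.1. Stability.

The function $q$ is continuous in $H$, and $\frac d{dt}\|q\|_H^2=2\langle q_t,q\rangle$. By (2.1) and (2.2), $u_t\in L^1(J;W')$. Mollification in time shows that the continuous function $\langle u,q\rangle_H$ has the integrable derivative $\langle u_t,q\rangle+\langle q_t,u\rangle$. In the passage to the limit, the mollified $u_t$ converges in $L^1$, the mollified $q$ converges boundedly almost everywhere, and the other two factors converge in $L^2$.

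Let $e=u-q$. By (2.1), $b(u,u,q)+b(q,q,e)=-b(e,q,e)$. Expanding $\|e\|_H^2$ and using (2.3) for $u$, we obtain

$$\frac12\|e(t)\|_H^2+\int_s^t\|e\|_V^2\,d\tau\le\frac12\|e(s)\|_H^2-\int_s^t\big(b(e,q,e)+\langle r,e\rangle\big)\,d\tau.$$

By (2.1) and Young's inequality,

$$|b(e,q,e)|\le\tfrac14\|e\|_V^2+Cc_B^4\|q\|_V^4\|e\|_H^2,\qquad|\langle r,e\rangle|\le r_0\|e\|_H+r_1^2+\tfrac14\|e\|_V^2.$$

Put $S=\sup_J\|e\|_H<\infty$ and $G=\exp(Cc_B^4\int_J\|q\|_V^4\,dt)$. Gronwall's lemma gives

$$\|e(t)\|_H^2+\int_s^t\|e\|_V^2\,d\tau\le G\big(\|e(s)\|_H^2+2S\|r_0\|_{L^1(J)}+2\|r_1\|^2_{L^2(J)}\big).$$

Taking the supremum over $t$ and absorbing $S$ by Young's inequality proves Lemma 2.3.

### A.2. Holomorphic local solutions.

The complex trilinear extension of $b$ satisfies the inequality in (2.1) with constant $8c_B$. For $|\arg z|<\pi/4$ and $0\le\alpha\le1$, the spectral theorem gives $\|A^\alpha e^{-zA}\|_{\mathcal L(H)}\le C|z|^{-\alpha}$. Testing (2.1) with $e^{-zA}\phi$ and with $A^{1/2}e^{-zA}\phi$, where $\phi\in H$, we find

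$$|z|^{1/4}\|e^{-zA}B(\varphi,\psi)\|_H+|z|^{3/4}\|e^{-zA}B(\varphi,\psi)\|_V\le Cc_B\|\varphi\|_V\|\psi\|_V. \tag{A.1}$$

On the Banach space of bounded holomorphic functions $\Sigma_\rho\to V$, with the supremum norm $\|\cdot\|_\infty$, define

$$(\mathcal Tv)(z)=e^{-zA}u+z\int_0^1e^{-(1-\theta)zA}\big(g-B(v(\theta z))\big)\,d\theta. \tag{A.2}$$

By (A.1) the integral converges locally uniformly in $V$, so $\mathcal Tv$ is holomorphic. With an absolute constant $C_0$,

$$\|\mathcal Tv\|_\infty\le C_0K+C_0c_B\rho^{1/4}\|v\|_\infty^2,$$

$$\|\mathcal Tv-\mathcal Tw\|_\infty\le C_0c_B\rho^{1/4}\big(\|v\|_\infty+\|w\|_\infty\big)\|v-w\|_\infty.$$

If $8C_0^2\kappa_0\le1$, then $\mathcal T$ is a contraction of the closed ball of radius $2C_0K$. Its fixed point $v$ is real on $(0,\rho)$, because the iterates starting from zero are.

From $\|e^{-zA}u-u\|_H\le C|z|^{1/2}\|u\|_V$ and (A.1) we get $\|v(z)-u\|_H\le C|z|^{1/2}K$. On $(0,\rho)$ the identity $v=\mathcal Tv$ is Duhamel's formula with the right-hand side $g-B(v)\in L^\infty(0,\rho;V')$. Hence $v$ solves the differential equation, and Lemma 2.4(a) follows.

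### A.3. Dependence on the data.

The function $z\mapsto\tilde v(\sigma+z)$ is a fixed point of (A.2) for the data $\tilde v(\sigma)$ and $\tilde g$. For real $z$ this follows from the semigroup property, and on $\Sigma_\rho$ from the identity theorem. Since $\rho\le\tilde\rho$, both this function and $v$ are bounded in $V$ by $2C_0\kappa_0c_B^{-1}\rho^{-1/4}$.

Let

$$N=\sup_{\Sigma_\rho}|z|^{1/2}\|\delta(z)\|_V<\infty,\qquad\Delta=\|u-\tilde v(\sigma)\|_H+\rho\|g-\tilde g\|_H.$$

Subtracting the two fixed point equations and using (A.1), we obtain

$$\|\delta(z)\|_H+|z|^{1/2}\|\delta(z)\|_V\le C\Delta+C\kappa_0N\int_0^1(1-\theta)^{-3/4}\theta^{-1/2}\,d\theta.$$

If the absolute constant $\kappa_0$ is small enough, this gives $N\le C\Delta$, and Lemma 2.4(b) follows.

## Appendix B. Proof of Lemma 4.2.

Fix $I\in\mathcal P$, so that $\omega_I\le\eta$. Let $s$ be its left endpoint, and let $\lambda_i,\psi_i$ be the POD eigenpairs on $I$ for $X=X_I$.

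### B.1. Case $\beta_I\le\eta$.

By Lemma 3.2 and Proposition 3.1, $\sum_{i>1}\lambda_i\le3\eta^2$. Hence $\ell_I\le1$. If $\ell_I=0$, then $Y=0$ and $\|y\|^2_{L^2(I;H)}\le\sum_i\lambda_i\le6\eta^2$.

Let $\ell_I=1$. From $\lambda_1\psi_1=\mathcal R\psi_1$ and the Cauchy–Schwarz inequality, $\lambda_1\|\psi_1\|_V\le\lambda_1^{1/2}D_I^{1/2}$. Since $hD_I\le\eta^2<\lambda_1/3$, we have $h\|\psi_1\|_V^2\le1/3$ and thus $\|\psi_1\|_H^2\ge2/3$. The vector $\phi=\psi_1/\|\psi_1\|_H$ therefore satisfies $\|\phi\|_V\le h^{-1/2}$.

It follows that the projection $P\varphi=\langle\varphi,\phi\rangle_H\phi$ onto $W_I$ has norm at most $\sqrt2$ in $X_I$. Consequently,

$$\|y-Py\|_{L^2(I;X_I)}\le(1+\sqrt2)\Big(\sum_{i>1}\lambda_i\Big)^{1/2}\le C\eta. \tag{B.1}$$

Write $Y-Py=\xi\phi$. As $Y$ is a multiple of $\phi$, we have $b(Y,Y,\phi)=0$. Thus (2.2) and (4.1) give

$$\xi'+\|\phi\|_V^2\,\xi=a(y-Py,\phi)+b(y,y,\phi),\qquad\xi(s)=0.$$

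By (2.1) and (B.1),

$$\max_I|\xi|\le\|y-Py\|_{L^2(I;V)}+c_Bh^{-1/4}D_I\le Ch^{-1/2}\eta.$$

Together with (B.1) this yields $\|Y-y\|_{L^2(I;H)}\le C\eta$.

### B.2. Case $\beta_I>\eta$.

Now $\omega_I<\beta_I$, so $I$ is good. Write $v=v_I$, $m=m_I$, and

$$[w]=\max_{t\in I}\big(\|w(t)\|_I+h\|w'(t)\|_I\big).$$

*The number of modes.* The set $U_I$ contains the Bernstein ellipse of $I$ with parameter $2$. The Chebyshev series of $v''$, truncated at degree $m-2$ and taken to be zero if $m=1$, therefore approximates $v''$ in $X_I$ within $C2^{-m}h^{-5/2}\gamma_I$, uniformly on $I$. We integrate twice and use $2^{-m}\gamma_I\le\eta$ and (3.6). This gives a $V$-valued polynomial $p$ of degree at most $m$ with

$$[v-p]\le Ch^{-1/2}\eta,\qquad\|y-p\|_{L^2(I;X_I)}\le C\eta. \tag{B.2}$$

By Proposition 3.1, $\sum_{i>m+1}\lambda_i\le C\eta^2$. Since exactly the eigenvalues above $3\eta^2$ are retained,

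$$\ell_I\le m+C,\qquad\sum_{i>\ell_I}\lambda_i\le3(m+1)\eta^2+C\eta^2\le Cm\eta^2. \tag{B.3}$$

*A comparison function.* Let $\Pi$ be the $X_I$-orthogonal projection onto $W_I$, and put $q=\Pi v$ and $\varrho=v-q$. By (B.2) and (B.3), the polynomial $w=p-\Pi p$ satisfies $\|w\|_{L^2(I;X_I)}\le Cm^{1/2}\eta$. The inequalities of Nikolskii and Markov [7, Chap. 4], applied to the inner products of $w$ with unit vectors, give

$$\max_I\|w\|_I\le Cmh^{-1/2}\|w\|_{L^2(I;X_I)},\qquad h\max_I\|w'\|_I\le2m^2\max_I\|w\|_I.$$

Since $\varrho=(v-p)-\Pi(v-p)+w$, we conclude that

$$[\varrho]\le Cm^4h^{-1/2}\eta. \tag{B.4}$$

By the definition of $m$, Lemma 3.3, the assumption $\eta<\beta_I$, and (3.5),

$$m^4\eta\le C(\eta+\gamma_I)\le C\beta_I\le Cc_B^{-1}h^{3/4}.$$

As $\|\varrho\|_V\le h^{-1/2}[\varrho]$, it follows from (B.4) and (3.5) that

$$\|v\|_V+\|q\|_V\le Cc_B^{-1}h^{-1/4}\quad\text{on }I. \tag{B.5}$$

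*The error.* The residual of $q$ is

$$r=q_t+Aq+B(q)-f=f_I-f-\varrho_t-A\varrho-B(\varrho,v)-B(q,\varrho).$$

By (2.1) and (B.5), its last two terms, tested with $\varphi\in V$, are bounded by

$$Ch^{-1/4}\|\varrho\|_V\|\varphi\|_H^{1/2}\|\varphi\|_V^{1/2}\le C\|\varrho\|_V\big(h^{-1/2}\|\varphi\|_H+\|\varphi\|_V\big).$$

We may thus apply Lemma 2.3 on $I$ with $W=W_I$, $u=Y$, and

$$r_0=\|f-f_I\|_H+Ch^{-1}[\varrho],\qquad r_1=Ch^{-1/2}[\varrho].$$

The exponential factor is bounded because of (B.5). By (3.6), $\sup_I\|y-q\|_H\le CO_I+[\varrho]$. Since $q(s)\in W_I$, condition (4.1a) implies $\|Y(s)-q(s)\|_H\le\|y(s)-q(s)\|_H$. Hence

$$\sup_I\|Y-y\|_H\le\sup_I\|Y-q\|_H+\sup_I\|q-y\|_H\le C\big(O_I+[\varrho]\big).$$

We multiply by $h^{1/2}$ and use $h^{1/2}O_I=\omega_I\le\eta$ together with (B.4). This gives $\|Y-y\|_{L^2(I;H)}\le Cm^4\eta$ and completes the proof.
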